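# A Jet Continuity Condition for Strong Stationarity in the Smoothing-Regularization Approach to Mathematical Programs with Vanishing Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothing-regularization method of Achtziger et al. (2013) for mathematical programs with vanishing constraints. Hu et al. (2014) obtained strongly stationary limits under the VC-MFCQ and asymptotic nondegeneracy, and asked whether the VC-MFCQ can be weakened. We replace it by a jet continuity property (VC-JCP, see Definition 10). We also replace asymptotic nondegeneracy by two of its consequences: a condition on the biactive indices and the exclusion of one exceptional function value. The VC-JCP follows from quasinormality or from a pair of local error bounds. It also follows from cone continuity for semialgebraic or analytic active constraints, and from Guignard's condition for convex ones. Outside a trivial case it is necessary, provided that convergence is required for all objectives, for separate regularization parameters, and for all slopes of the nonvanishing factors (see Theorem 12). For $C^\infty$ data, neither cone continuity nor relaxed constant rank suffices. Under quasinormality only the biactive condition is needed, and under the MPVC-LICQ that condition is equivalent to strong stationarity of the limit.

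## 1. Introduction

A mathematical program with vanishing constraints (MPVC) has the form

$$
\begin{aligned}
\min\quad & f(z)\\
\text{s.t.}\quad & g(z)\le 0,\quad h(z)=0,\\
& H_i(z)\ge 0,\quad G_i(z)H_i(z)\le 0,\quad i=1,\dots,l,
\end{aligned}\tag{1}
$$

with $C^1$ data $f:\mathbb R^n\to\mathbb R$, $g:\mathbb R^n\to\mathbb R^m$, $h:\mathbb R^n\to\mathbb R^p$, and $G,H:\mathbb R^n\to\mathbb R^l$.

Achtziger and Kanzow [1] introduced this model for topology design. Since it often violates the usual constraint qualifications, it is commonly approximated by a sequence of regularized programs. The smoothing-regularization method was proposed in [2], where limits of stationary points are shown to be strongly stationary under the VC-LICQ and asymptotic nondegeneracy. Hu, Chen, Zhu, and Zhang [3, Theorem 15] replaced the VC-LICQ by the VC-MFCQ and left a further weakening as an open question. Theirs is the best result known to us for this method. Other regularizations are treated in [4, 5]; for instance, [5] gives T-stationary limits under the MPVC-MFCQ or the MPVC-CPLD, depending on the scheme.

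Much weaker assumptions are available in nonlinear programming. Cone continuity is the weakest condition under which limits of approximate KKT points are KKT points [6]; see [7] for a nonsmooth extension. For a safeguarded augmented Lagrangian method with $C^{1,1}$ constraints, the error bound is the weakest condition giving bounded multipliers [8]. One might expect one of these conditions to settle the question in [3], but both turn out to be insufficient (Example 17).

We answer the question affirmatively by applying cone continuity to the pairs formed by the gradients and the values of the constraints. The resulting condition yields strong stationarity under hypotheses weaker than asymptotic nondegeneracy (Theorem 11). It is necessary in the sense of Theorem 12, which allows one parameter per constraint and a change of the nonvanishing factors. Theorem 14 gives four ways to verify it, and Theorem 16 identifies the exact nondegeneracy requirement under the MPVC-LICQ. The idea of describing a weakest condition by outer semicontinuity of cones is due to [6]. Products of multipliers and constraint values also appear in the complementary approximate KKT condition of [9].

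Section 2 collects definitions and describes the method. Section 3 contains the convergence results and examples, and Section 4 concludes.

Throughout, $\|\cdot\|$ is the Euclidean norm and $\operatorname{supp}(\alpha)=\{j:\alpha_j\ne0\}$. We write $\operatorname{cone}$ for the set of nonnegative linear combinations.

## 2. Preliminaries

We begin with a finite system of $C^1$ inequalities $c_j(z)\le0$, $j\in S$, all active at $\bar z$. Its solution set is denoted by $Z_S$. An equation counts as two inequalities.

**Definition 1** (see [6, 8, 10]). Put $K_S(z)=\operatorname{cone}\{\nabla c_j(z):j\in S\}$. At $\bar z$, the system $S$

(a) has an *error bound* if, for some $L>0$ and all $z$ near $\bar z$,
$$\operatorname{dist}(z,Z_S)\le L\max\{0,\ c_j(z):j\in S\};$$

(b) is *quasinormal* if there are no nonzero $\beta\ge0$ and sequence $y_k\to\bar z$ such that $\sum_j\beta_j\nabla c_j(\bar z)=0$ and $c_j(y_k)>0$ for all $k$ and all $j\in\operatorname{supp}(\beta)$;

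(c) satisfies *cone continuity* if $z_k\to\bar z$, $w_k\in K_S(z_k)$, and $w_k\to w$ imply $w\in K_S(\bar z)$;

(d) satisfies *Guignard's condition* if $K_S(\bar z)$ is the polar of the tangent cone to $Z_S$ at $\bar z$.

Both parts of the next lemma are known; for (a), compare [11]. We include proofs for $C^1$ data.

**Lemma 2.** *(a) If $S$ is quasinormal, then every subsystem of $S$ has an error bound.*

*(b) Let $S$ have an error bound with constant $L$, and let $z\in Z_S$ be close to $\bar z$. Every $y\in\operatorname{cone}\{\nabla c_j(z):c_j(z)=0\}$ is a nonnegative combination of these gradients with coefficient sum at most $L\|y\|$.*

*Proof.* (a) Subsystems inherit quasinormality, so it suffices to treat $S$. Let $\psi=\|(\max\{0,c_j\})_{j\in S}\|$. If the error bound fails, there are $x_k\to\bar z$ with $\psi(x_k)<d_k/k$, where $d_k=\operatorname{dist}(x_k,Z_S)$. A global minimizer $y_k$ of $\psi(z)+(2/k)\|z-x_k\|$ satisfies $\|y_k-x_k\|<d_k/2$. Hence $y_k\to\bar z$ and $\psi(y_k)>0$, so $\psi$ is differentiable at $y_k$ and $\|\nabla\psi(y_k)\|\le2/k$. Any accumulation point $\beta$ of the unit vectors $(\max\{0,c_j(y_k)\}/\psi(y_k))_j$ then violates quasinormality.

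(b) For $d\in\mathbb R^n$, let $\nu(d)=\max\{0,\ \nabla c_j(z)^Td:c_j(z)=0\}$. Let $x_t$ be a point of $Z_S$ nearest to $z+td$. As $t\downarrow0$,
$$\|x_t-z-td\|\le Lt\nu(d)+o(t).$$
In particular $\|x_t-z\|=O(t)$. For active $j$ we have $c_j(x_t)\le c_j(z)$, and so $y^T(x_t-z)\le o(t)$. It follows that $y^Td\le L\|y\|\nu(d)$ for all $d$. Since $\nu$ is the support function of the convex hull of $0$ and the active gradients, the claim follows. $\square$

From now on, $\bar z$ is feasible for (1). Put $I_g=\{i:g_i(\bar z)=0\}$ and $I_0=\{i:H_i(\bar z)=0\}$. We partition $\{1,\dots,l\}$ into
$$I_{+0},\quad I_{+-},\quad I_{0+},\quad I_{00},\quad I_{0-},$$
where the subscripts are the signs of $H_i(\bar z)$ and $G_i(\bar z)$, in this order. The indices in $I_{00}$ are called biactive.

**Definition 3** (see [1, 3, 5]). Consider the expression
$$
\sum_{i\in I_g}\lambda_i\nabla g_i(\bar z)+\sum_{i=1}^p\mu_i\nabla h_i(\bar z)+\sum_{i\in I_{+0}}u_i\nabla G_i(\bar z)-\sum_{i\in I_0}v_i\nabla H_i(\bar z),\tag{2}
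$$
with $\lambda\ge0$, $u\ge0$, and $v_i\ge0$ for $i\in I_{0-}$.

(a) The point $\bar z$ is *strongly stationary* if (2) equals $-\nabla f(\bar z)$ for some such coefficients that also satisfy $v_i\ge0$ for $i\in I_{00}$.

(b) The *VC-MFCQ* holds if (2) vanishes only for zero coefficients. This is the dual form in [3, Lemma 6].

(c) The *VC-LICQ* holds if the gradients in (2) are linearly independent. The *MPVC-LICQ* holds if they remain so after adding $\nabla G_i(\bar z)$, $i\in I_{00}$.

For $i\in I_0$, let $s_i=1$ if $G_i(\bar z)\le1$, and $s_i=-1$ otherwise. We arrange the constraints occurring in (2) as the *active system* $c_j\le0$, $j\in J$, where $J$ is the disjoint union of two sets $J_0$ and $J_1$. The set $J_0$ labels the functions
$$g_i\ (i\in I_g),\qquad \pm h_i\ (i=1,\dots,p),\qquad -s_iH_i\ (i\in I_0).$$
The set $J_1$ is $I_{+0}\cup I_{0+}$, and for its elements we define
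$$
(c_i,P_i)=(G_i,H_i)\quad(i\in I_{+0}),\qquad (c_i,P_i)=(s_iH_i,G_i)\quad(i\in I_{0+}).
$$
We call the $P_i$ the *nonvanishing factors*, since $P_i(\bar z)>0$. The cone $K=K_J(\bar z)$ is closed, and
$$\bar z\text{ is strongly stationary}\iff-\nabla f(\bar z)\in K.\tag{3}$$

*Remark 4.* The VC-MFCQ implies that $J$ is quasinormal. Indeed, the support of a vector $\beta$ as in Definition 1(b) cannot contain both members of a pair $\pm h_i$ or $\pm H_i$. Thus $\beta$ gives nonzero coefficients for which (2) vanishes. Affine systems and systems satisfying the CPLD are also quasinormal [10].

We now describe the method of [2]. For $\varepsilon>0$, let
$$
r_{\varepsilon,i}=\tfrac12\Big(G_iH_i+\sqrt{G_i^2H_i^2+\varepsilon^2}+\sqrt{H_i^2+\varepsilon^2}-H_i\Big).
$$
Given $\varepsilon_1^k,\dots,\varepsilon_l^k>0$, write $r_i^k=r_{\varepsilon_i^k,i}$ and consider
$$
\min f(z)\quad\text{s.t.}\quad g(z)\le0,\quad h(z)=0,\quad r_i^k(z)\le\varepsilon_i^k\quad(i=1,\dots,l).\tag{4}
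$$
The papers [2, 3] use a *common parameter* $\varepsilon_i^k=\varepsilon_k$. Using separate parameters amounts to using a common one after multiplying $H_i$ by $\varepsilon_k/\varepsilon_i^k$.

**Definition 5.** A sequence $z_k\to\bar z$, together with parameters $\varepsilon_i^k\to0$ and multipliers $(\lambda^k,\mu^k,\gamma^k)$, is a *stationary sequence* if $z_k$ is feasible for (4), the multipliers $\lambda^k,\gamma^k$ are nonnegative and vanish on inactive constraints, and
$$
\nabla f(z_k)+\sum_i\lambda_i^k\nabla g_i(z_k)+\sum_i\mu_i^k\nabla h_i(z_k)+\sum_i\gamma_i^k\nabla r_i^k(z_k)\to0.\tag{5}
$$
It is *exact* if the left side of (5) is zero for all $k$.

Since $r_{\varepsilon,i}\ge\max\{0,G_iH_i\}+\max\{0,-H_i\}$, every accumulation point of KKT points of (4), with parameters tending to zero, is feasible for (1). It is therefore the limit of an exact stationary sequence.

**Definition 6** (see [2]). The sequence is *asymptotically nondegenerate* if, for each $i\in I_{+0}\cup I_0$, zero is not an accumulation point of $\{\nabla r_i^k(z_k)\}$.

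## 3. Convergence Properties under Weaker Conditions

We first determine the shape of the smoothed constraints. The smoothing function is also analyzed in [2], but we derive all the properties that we use. Let $\phi(t)=\frac12(t+\sqrt{t^2+1})$, so that $\phi,\phi',\phi''>0$.

**Lemma 7.** *There is a smooth function $\theta:(0,\infty)\to\mathbb R$ with $\theta'<0$ and $\theta(1)=0$ that has the following properties. Put $q=-\theta/\theta'$, $a=G_i(z)$, and $t=H_i(z)/\varepsilon$.*

*(a) For $a\le0$, the constraint $r_{\varepsilon,i}(z)\le\varepsilon$ means $t\ge0$, and it is active exactly for $t=0$. For $a>0$, it means that $t$ lies between $0$ and $\theta(a)$, and it is active exactly for $t\in\{0,\theta(a)\}$.*

*(b) If $t=0$, then $\nabla r_{\varepsilon,i}(z)=\frac{a-1}{2}\nabla H_i(z)$. If $a>0$ and $t=\theta(a)$, then*
$$\nabla r_{\varepsilon,i}(z)=\phi'(at)\big(H_i(z)\nabla G_i(z)+q(a)\nabla H_i(z)\big).\tag{6}$$

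*(c) As $a\downarrow0$, we have $a\theta(a)\to3/4$ and $q(a)/a\to1$.*

*Proof.* Let $F(a,t)=\phi(at)+\phi(-t)$. Then $r_{\varepsilon,i}(z)=\varepsilon F(a,t)$ and
$$
\nabla r_{\varepsilon,i}=H_i\,\phi'(at)\nabla G_i+F_t(a,t)\nabla H_i,\qquad F_t=a\phi'(at)-\phi'(-t).\tag{7}
$$
Because $F(a,0)=1$, we can factor
$$F(a,t)-1=tQ(a,t),\qquad Q(a,t)=\int_0^1F_t(a,st)\,ds.$$
Here $Q_t>0$, since $F_{tt}>0$. Moreover, $Q_a=\phi'(at)>0$ and $Q(a,0)=(a-1)/2$.

If $a\le0$, then $F_t<0$ and hence $Q<0$. If $a>0$, then $F(a,t)\to\infty$ as $|t|\to\infty$, so $Q(a,\cdot)$ has a unique zero $\theta(a)$. The implicit function theorem shows that $\theta$ is smooth with $\theta'=-Q_a/Q_t<0$, and clearly $\theta(1)=0$. This proves (a).

The case $t=0$ of (b) is immediate from (7). Differentiating $F(a,\theta(a))=1$ gives $F_t=\phi'(at)q(a)$ at $t=\theta(a)$, which proves (6).

Since $Q(0,\cdot)$ has no zero, $\theta(a)\to\infty$ as $a\downarrow0$. Hence
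$$\phi(a\theta(a))=1-\phi(-\theta(a))\to1=\phi(3/4),$$
so $a\theta(a)\to3/4$. For $t=\theta(a)>0$ we have $\phi'(at)\ge1/2$ and $\phi'(-t)\le1/(4t^2)$. Therefore $q(a)=a-\phi'(-t)/\phi'(at)=a+O(a^2)$. $\square$

Both $\theta(a)$ and $q(a)$ have the sign of $1-a$. We shall use the following conditions, the last two of which refer to a stationary sequence.

**(A)** $G_i(\bar z)\ne1$ for all $i\in I_{0+}$.

**(B)** For each $i\in I_{00}$, we have $\gamma_i^k\nabla r_i^k(z_k)\to0$ along those $k$ with $H_i(z_k)\ne0$, if there are infinitely many.

**(C)** The ratios $\varepsilon_i^k/\varepsilon_j^k$ are bounded for $i,j\in J_1$.

Condition (C) is automatic for a common parameter. The other two are implicit in [2, 3], as we now show.

**Lemma 8.** *If a stationary sequence is asymptotically nondegenerate, then (A) and (B) hold.*

*Proof.* Suppose that $i\in I_{0+}$ and $G_i(\bar z)=1$. Lemma 7(a) gives $H_i(z_k)/\varepsilon_i^k\to0$. Since $F_t(1,0)=0$, formula (7) gives $\nabla r_i^k(z_k)\to0$, a contradiction.

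Suppose that $i\in I_{00}$ and $\gamma_i^kH_i(z_k)\ne0$ for infinitely many $k$. For these $k$, formula (6) applies with $a\downarrow0$. By Lemma 7(c), $\nabla r_i^k(z_k)\to0$ along them, again a contradiction. So $\gamma_i^kH_i(z_k)=0$ for large $k$, which implies (B). $\square$

The next lemma shows that (4) keeps the constraints in $J_0$ and relaxes those in $J_1$.

**Lemma 9.** *Assume (A). The following statements hold for $z$ in a neighborhood of $\bar z$ that is independent of $\varepsilon$.*

*(a) Let $i\in I_0$. Then $r_{\varepsilon,i}(z)\le\varepsilon$ implies $s_iH_i(z)\ge0$. If $H_i(z)=0$, this constraint is active and its gradient is a positive multiple of $-s_i\nabla H_i(z)$.*

*(b) Let $i\in J_1$ and $c_i(z)>0$, and put $E_i(z)=H_i(z)/\theta(G_i(z))$. Then $r_{\varepsilon,i}(z)\le\varepsilon$ if and only if $\varepsilon\ge E_i(z)$. The constraint is active exactly for $\varepsilon=E_i(z)$, and its gradient is then a positive multiple of*
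$$\nabla c_i(z)+c_i(z)\kappa_i(z)\nabla P_i(z),\tag{8}$$
*where $\kappa_i=q(G_i)/(G_iH_i)$ for $i\in I_{+0}$ and $\kappa_i=1/q(G_i)$ for $i\in I_{0+}$.*

*(c) As $z\to\bar z$ with $c_i(z)>0$, we have $E_i(z)/c_i(z)\to\omega_i>0$ and $\kappa_i(z)\to\bar\kappa_i\ne0$. These limits depend on $P_i$ only through $P_i(\bar z)$.*

*Proof.* Near $\bar z$, the sign of $1-G_i$ is $s_i$ for $i\in I_0$ and is positive for $i\in I_{+0}$. Thus (a) and (b) follow from Lemma 7. To obtain (8), divide the bracket in (6) by $H_i$ if $i\in I_{+0}$, and by $|q(G_i)|$ if $i\in I_{0+}$.

For $i\in I_{+0}$, Lemma 7(c) gives $\omega_i=4H_i(\bar z)/3$ and $\bar\kappa_i=1/H_i(\bar z)$. For $i\in I_{0+}$, continuity gives $\omega_i=1/|\theta(G_i(\bar z))|$ and $\bar\kappa_i=1/q(G_i(\bar z))$. $\square$

The second term in (8) tends to zero, but an unbounded multiplier can keep it from disappearing in (5). Our condition therefore involves the values of the constraints as well as their gradients. For $z\in Z_{J_0}$ and $\tau\in(0,1)$, put
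$$
\begin{aligned}
\delta(z)&=\max\{0,\ c_j(z):j\in J_1\},\\
A_\tau(z)&=\{j\in J_0:c_j(z)=0\}\cup\{j\in J_1:c_j(z)>\tau\delta(z)\}.
\end{aligned}
$$

**Definition 10.** The *jet continuity property* (VC-JCP) holds at $\bar z$ if the following is true for every $\tau\in(0,1)$. Whenever $z_k\in Z_{J_0}$, $z_k\to\bar z$, $\alpha^k\ge0$, $\operatorname{supp}(\alpha^k)\subseteq A_\tau(z_k)$, and
$$
(w_k,\sigma_k):=\sum_{j\in J}\alpha_j^k\big(\nabla c_j(z_k),\,c_j(z_k)\big)\tag{9}
$$
converges to some $(w,\sigma)$, we have $w\in K$ and $\sigma=0$.

We can now state the main convergence result.

**Theorem 11.** *Let (A) and the VC-JCP hold at $\bar z$. If $\bar z$ is the limit of a stationary sequence satisfying (B) and (C), then $\bar z$ is strongly stationary for (1).*

*Proof.* Let $k$ be large. By Lemma 9(a), $z_k\in Z_{J_0}$. The terms of (5) coming from $g$, from $h$, and from indices with $H_i(z_k)=0$ are nonnegative multiples of gradients of constraints in $J_0$ that are active at $z_k$.

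Suppose that $\gamma_i^k>0$ and $H_i(z_k)\ne0$. Lemma 7(a) gives $G_i(z_k)>0$, so $i\in I_{00}\cup J_1$. The terms with $i\in I_{00}$ tend to zero by (B). If $i\in J_1$, then $c_i(z_k)>0$ and $\varepsilon_i^k=E_i(z_k)$. For every $j\in J_1$ with $c_j(z_k)>0$, feasibility and (C) give
$$E_j(z_k)\le\varepsilon_j^k\le M\varepsilon_i^k=ME_i(z_k)$$
with a constant $M$. By Lemma 9(c), it follows that $i\in A_\tau(z_k)$ for some $\tau\in(0,1)$ independent of $k$ and $i$.

Consequently, there are $\alpha^k\ge0$ supported in $A_\tau(z_k)$ such that, in the notation (9),
$$
-\nabla f(z_k)=w_k+\sum_{i\in J_1\cap A_\tau(z_k)}\alpha_i^kc_i(z_k)\kappa_i(z_k)\nabla P_i(z_k)+o(1).
$$
All products $\alpha_j^kc_j(z_k)$ are nonnegative, so
$$-\nabla f(z_k)=w_k+O(\sigma_k)+o(1).\tag{10}$$

Assume that $\sigma_k$ is bounded away from zero along a subsequence. By (10), $w_k/\sigma_k$ is bounded there. Along a further subsequence, the coefficients $\alpha^k/\sigma_k$ then produce a limit $(w,1)$ in (9), contrary to the VC-JCP.

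Hence $\sigma_k\to0$, and (10) gives $w_k\to-\nabla f(\bar z)$. The VC-JCP and (3) complete the proof. $\square$

If $K=\mathbb R^n$, then $\bar z$ is strongly stationary for every objective. Otherwise Theorem 11 has the following converse.

**Theorem 12.** *Assume (A) and $K\ne\mathbb R^n$, and suppose that the VC-JCP fails at $\bar z$. Then one can replace each $P_i$ by an affine function with the same value at $\bar z$, and choose $f\in C^1$, so that $\bar z$ is the limit of an exact stationary sequence satisfying (B) and (C) but is not strongly stationary.*

*Proof.* Take $\tau$, $z_k$, and $\alpha^k$ as in Definition 10, with limit $(w,\sigma)\notin K\times\{0\}$. Choose $e\in\mathbb R^n$ with $y:=w+\sigma e\notin K$. If $\sigma=0$, any $e$ will do; otherwise use $K\ne\mathbb R^n$. Replace $P_i$ by
$$P_i(\bar z)+e^T(z-\bar z)/\bar\kappa_i\qquad(i\in J_1).$$
This leaves the functions $c_j$ and the numbers $\omega_i,\bar\kappa_i$ unchanged. Below, $E_i$ and $\kappa_i$ refer to the new data, and $k$ is large.

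We first choose the parameters. Let $\delta_k=\delta(z_k)$, and fix $M$ larger than all $\omega_i$.

- For $i\in J_1\cap A_\tau(z_k)$, put $\varepsilon_i^k=E_i(z_k)$.
- For the other $i\in J_1$, put $\varepsilon_i^k=M\delta_k$ if $\delta_k>0$, and $\varepsilon_i^k=1/k$ if $\delta_k=0$.
- For $i\in I_{00}$, put $\varepsilon_i^k=H_i(z_k)+1/k$.
- For $i\in I_{0-}\cup I_{+-}$, put $\varepsilon_i^k=1/k$.

All parameters are positive and tend to zero. If $\delta_k>0$, those indexed by $J_1$ lie between fixed positive multiples of $\delta_k$. If $\delta_k=0$, they all equal $1/k$. Thus (C) holds.

Since $z_k\in Z_{J_0}$, Lemmas 7(a) and 9 show that $z_k$ is feasible for (4). For $i\in I_{00}$, we use here that $0\le H_i(z_k)/\varepsilon_i^k<1$ and that $\theta(a)>1$ for small $a>0$.

Next we choose the multipliers. Each $j\in A_\tau(z_k)$ corresponds to an active constraint of (4). For $i\in I_{0+}$, the constraints $-s_iH_i$ and $s_iH_i$ cannot both belong to $A_\tau(z_k)$. By Lemma 9, rescaling the $\alpha_j^k$ and combining the two coefficients of each $h_i$ therefore gives multipliers with the required signs and supports, for which the three sums in (5) add up to
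$$
y_k:=w_k+\sum_{i\in J_1\cap A_\tau(z_k)}\alpha_i^kc_i(z_k)\frac{\kappa_i(z_k)}{\bar\kappa_i}\,e\ \longrightarrow\ w+\sigma e=y.
$$
These multipliers satisfy $\gamma_i^kH_i(z_k)=0$ for $i\in I_{00}$, so (B) holds.

Finally we construct $f$. If $z_k=\bar z$, then $(w_k,\sigma_k)\in K\times\{0\}$, so this happens only finitely often. Pass to a subsequence on which $\rho_k=\|z_k-\bar z\|/2$ satisfies $0<\rho_{k+1}\le\rho_k/4$. The balls with centers $z_k$ and radii $\rho_k$ are then disjoint and accumulate only at $\bar z$. Let $\zeta$ be smooth, supported in the unit ball, and equal to $1$ near $0$. Define
$$
f(z)=-y^Tz-\sum_k\zeta\Big(\frac{z-z_k}{\rho_k}\Big)(y_k-y)^T(z-z_k).
$$
Uniformly in $k$, the $k$th summand is $O(\|y_k-y\|\,\|z-\bar z\|)$ and its gradient is $O(\|y_k-y\|)$. Hence $f\in C^1$, with $\nabla f(z_k)=-y_k$ and $-\nabla f(\bar z)=y\notin K$. $\square$

*Remark 13.* The replacement in Theorem 12 does not change the feasible set of (1) near $\bar z$. Consider all conditions that depend only on the functions $c_j$ and the values $P_i(\bar z)$; the VC-LICQ and the VC-MFCQ are examples. Under (A), the weakest of them for which Theorem 11 holds for all objectives is "the VC-JCP holds or $K=\mathbb R^n$." The construction uses separate parameters and (B). We do not claim necessity within the smaller class of asymptotically nondegenerate sequences with a common parameter.

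We now give verifiable criteria for the VC-JCP. One of them concerns functions definable in an o-minimal structure on the real field. We need the following facts from [12].

- Semialgebraic functions and restrictions of analytic functions to compact balls are definable in one such structure.
- Derivatives of definable functions and projections of definable sets are definable.
- If $D$ is definable and $\bar z\in\overline D\setminus D$, there is a definable curve $z:(0,t_0]\to D$ with $z(t)\to\bar z$ as $t\downarrow0$.
- After decreasing $t_0$, a definable function on $(0,t_0]$ is $C^1$, monotone, and of constant sign (possibly zero).

**Theorem 14.** *Each of the following conditions implies the VC-JCP at $\bar z$.*

*(a) Both systems $J_0$ and $J$ have error bounds.*

*(b) The system $J$ is quasinormal.*

*(c) The system $J$ satisfies cone continuity, and the restrictions of the $c_j$ to a ball around $\bar z$ are definable in a common o-minimal structure.*

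*(d) The system $J$ satisfies Guignard's condition, and all $c_j$ are convex.*

*Proof.* Take sequences as in Definition 10, with $(w_k,\sigma_k)\to(w,\sigma)$. Note that $\sigma\ge0$.

(a) Put $\Lambda_k=\sum_{j\in J_1}\alpha_j^k$ and $\delta_k=\delta(z_k)$. The part of $w_k$ indexed by $J_0$ has norm $O(1+\Lambda_k)$. By Lemma 2(b), we may assume that $\sum_{j\in J_0}\alpha_j^k=O(1+\Lambda_k)$; this changes neither $w_k$ nor $\sigma_k$.

Suppose that $\Lambda_k\to\infty$ along a subsequence, so that $\delta_k>0$ there. The error bound for $J$ gives $x_k\in Z_J$ with $\|x_k-z_k\|\le L\delta_k$. Since $c_j(x_k)\le0$ and $c_j\in C^1$,
$$c_j(z_k)\le\nabla c_j(z_k)^T(z_k-x_k)+o(\delta_k)\qquad(j\in J).$$
Multiplying by $\alpha_j^k$ and summing, we get
$$\tau\delta_k\Lambda_k\le\sigma_k\le L\delta_k\|w_k\|+o(\delta_k)(1+\Lambda_k).$$
Division by $\delta_k\Lambda_k$ gives $\tau\le0$ in the limit, a contradiction. Thus $\{\alpha^k\}$ is bounded. Passing to the limit in (9) along a subsequence gives $w\in K$ and $\sigma=0$.

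(b) This follows from (a) and Lemma 2(a).

(c) Cone continuity gives $w\in K$. Suppose that $\sigma>0$, and put $M=1+\|w\|/\sigma$. Let $D$ be the set of points $z$ in the open ball for which some $\alpha\ge0$ satisfies
$$
\alpha_jc_j(z)\ge0\ \ (j\in J),\qquad\sum_j\alpha_jc_j(z)=1,\qquad\Big\|\sum_j\alpha_j\nabla c_j(z)\Big\|\le M.\tag{11}
$$
This set is definable, contains $z_k$ for large $k$, and does not contain $\bar z$. Choose a definable $C^1$ curve $z(t)\in D$ tending to $\bar z$. We may assume that its coordinates are monotone, so that it has finite length. We may also assume that each $\psi_j(t)=c_j(z(t))$ is monotone and of constant sign.

Let $S=\{j:\psi_j>0\}$, which is nonempty by (11). For $j\notin S$, either $\psi_j\equiv0$ or (11) forces $\alpha_j=0$. Hence, for each $t$ and a corresponding $\alpha$,
$$
M\|z'(t)\|\ge\sum_{j\in S}\alpha_j\psi_j(t)\frac{\psi_j'(t)}{\psi_j(t)}\ge\min_{j\in S}\frac{\psi_j'(t)}{\psi_j(t)}.
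$$
The differences of these quotients have constant sign for small $t$, so a single index $j$ attains the minimum there. Integration shows that $\log\psi_j(t)$ is bounded below as $t\downarrow0$. This contradicts $\psi_j(t)\to0$. Thus $\sigma=0$.

(d) For $x\in Z_J$, convexity gives $c_j(z_k)+\nabla c_j(z_k)^T(x-z_k)\le0$. Summing with weights $\alpha_j^k$ and taking limits yields $\sigma+w^T(x-\bar z)\le0$. The choice $x=\bar z$ gives $\sigma=0$. Then $w$ lies in the polar of the tangent cone to $Z_J$ at $\bar z$, which is $K$. $\square$

*Remark 15.* By Remark 4, Lemma 8, and Theorem 14(b), Theorem 11 contains [3, Theorem 15], and hence the strong stationarity result of [2]. In particular, for the original method with a common parameter, the VC-MFCQ may be replaced by any of (a)–(d). The curve argument in (c) is standard in tame optimization; compare [13]. A Łojasiewicz-type inequality plays a similar role in [9].

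Under quasinormality, conditions (A) and (C) can be dropped as well, and the remaining condition (B) cannot be weakened.

**Theorem 16.** *Let $\bar z$ be the limit of a stationary sequence.*

*(a) If $J$ is quasinormal and (B) holds, then $\bar z$ is strongly stationary.*

*(b) If the MPVC-LICQ holds, then $\bar z$ is strongly stationary if and only if (B) holds.*

*Proof.* For large $k$, Lemma 7 gives the following description of the active smoothed constraints with $i\notin I_{00}$.

- If $H_i(z_k)=0$, then $i\in I_{0-}\cup I_{0+}$ and the gradient is a multiple of $\nabla H_i(z_k)$. The factor is negative for $i\in I_{0-}$.
- If $i\in I_{+0}$, then $G_i(z_k)>0$ and the gradient is a positive multiple of $\nabla G_i(z_k)+o(1)$.
- If $i\in I_{0+}$ and $H_i(z_k)\ne0$, the gradient is a positive multiple of $\operatorname{sign}(H_i(z_k))\nabla H_i(z_k)+o(1)$. Indeed, in (6) the numbers $q(a)$ and $H_i$ have the same sign, and $|H_i/q(a)|=\varepsilon_i^k|\theta'(a)|\to0$.

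No other case occurs, and we have not used (A).

(a) Both $H_i$ and $-H_i$ belong to the active system for $i\in I_{0+}$. By (B), after passing to a subsequence, we can therefore write (5) as
$$
-\nabla f(z_k)=\sum_{j\in S_0}\alpha_j^k\nabla c_j(z_k)+\sum_{j\in S_1}\alpha_j^k\big(\nabla c_j(z_k)+o(1)\big)+o(1).\tag{12}
$$
Here $\alpha^k\ge0$, and $S_0,S_1\subseteq J$ are fixed sets with $c_j(z_k)=0$ on $S_0$ and $c_j(z_k)>0$ on $S_1$. Put $\Lambda_k=\sum_{j\in S_1}\alpha_j^k$. Applying Lemma 2 to the subsystem $S_0$, we may assume that $\|\alpha^k\|=O(1+\Lambda_k)$. If $\{\Lambda_k\}$ has a bounded subsequence, then (12) gives $-\nabla f(\bar z)\in K$.

Otherwise $\Lambda_k\to\infty$, and $\alpha^k/\Lambda_k$ has an accumulation point $\beta\ge0$ whose support $S$ meets $S_1$. By (12), the function $\psi=\sum_j\beta_jc_j$ satisfies $\nabla\psi(\bar z)=0$. Let $\eta_k=\max_{j\in S}c_j(z_k)>0$. Lemma 2(a) provides $x_k\in Z_S$ with $\|x_k-z_k\|=O(\eta_k)$. Since $c_j(z_k)\ge0\ge c_j(x_k)$ for $j\in S$,
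$$\eta_k\min_{j\in S}\beta_j\le\psi(z_k)-\psi(x_k)=o(\eta_k),$$
which is impossible.

(b) Sufficiency follows from (a) and Remark 4. Conversely, let $\bar z$ be strongly stationary. For $i\in I_{00}$, use (7) to write
$$\gamma_i^k\nabla r_i^k(z_k)=u_i^k\nabla G_i(z_k)-v_i^k\nabla H_i(z_k).$$
By the description above, (5) expresses $-\nabla f(z_k)+o(1)$ as a linear combination of vectors that converge to the independent gradients in the MPVC-LICQ. The coefficients therefore converge to the unique coefficients of $-\nabla f(\bar z)$. Strong stationarity gives $u_i^k\to0$ and $\lim_kv_i^k\ge0$ for $i\in I_{00}$.

For large $k$ with $H_i(z_k)\ne0$, either $\gamma_i^k=0$ or (6) applies with $q(a)>0$. In both cases $v_i^k\le0$. Thus $v_i^k\to0$ along these $k$, and (B) follows. $\square$

We end the section with examples. In all of them, $z=(x,y)\in\mathbb R^2$, $\bar z=0$, and a common parameter is used. Put $\theta_0=\theta(1/2)$, $q_0=q(1/2)$, and $b_0=\phi'(\theta_0/2)$; these numbers are positive.

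*Example 17 (cone continuity and relaxed constant rank are insufficient).* Let
$$f=y,\qquad h=e^{-1/x^2}\sin(\pi/x),\qquad H=x,\qquad G=\tfrac12-y,$$
with $h=0$ for $x=0$. All data are $C^\infty$. The active system consists of the equations $h=0$ and $x=0$, whose gradients span $K=\mathbb R\times\{0\}$ at every point. It therefore satisfies cone continuity and the relaxed constant rank condition of [14]. It also has an error bound, with $L=1$.

Take $z_k=(1/k,0)$ and $\varepsilon_k=1/(k\theta_0)$. Then $h(z_k)=0$, the smoothed constraint is active, and
$$\nabla r^k(z_k)=b_0(q_0,-1/k).$$
Since $\nabla h(z_k)$ is a nonzero multiple of $(1,0)$, the point $z_k$ is a KKT point of (4) with $\gamma^k=k/b_0$. The sequence is asymptotically nondegenerate, yet $-\nabla f(0)\notin K$. Thus neither the requirement $\sigma=0$ in Definition 10 nor definability in Theorem 14(c) can be omitted.

*Example 18 (one error bound is insufficient for polynomial data).* Let $f=x$, $h=xy$, $H=y$, and $G=1/2$. The system $J$ has an error bound, and $K=\{0\}\times\mathbb R$. The points $z_k=(0,\theta_0\varepsilon_k)$ are KKT points of (4), with $\gamma^k=0$ and $\mu^k=-1/(\theta_0\varepsilon_k)$. They are asymptotically nondegenerate because $\nabla r^k(z_k)=(0,b_0q_0)$. Again $-\nabla f(0)\notin K$.

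*Example 19 (the VC-JCP goes beyond quasinormality and cone continuity).* Let $G=(x,-x,xy)$ and $H=(1,1,1)$, with no other constraints. Then $J_0$ is empty and $\operatorname{dist}(z,Z_J)=|x|\le\delta(z)$, so the VC-JCP holds by Theorem 14(a). Quasinormality fails because $\nabla G_3(0)=0$ and $G_3(1/k,1/k)>0$. Cone continuity fails because $k\nabla G_3(1/k,0)=(0,1)\notin K$.

*Example 20 (the role of (B)).* Let $G=x$ and $H=y$. For $f=x^2$, the points $z_k=(0,\sqrt{\varepsilon_k})$ are KKT points of (4) with $\gamma^k=0$. Conditions (A)–(C) hold, although $\nabla r^k(z_k)\to0$ by (7). They are thus strictly weaker than asymptotic nondegeneracy.

For $f=-x-y$, take $a_k\downarrow0$, $z_k=(a_k,q(a_k))$, and $\varepsilon_k=q(a_k)/\theta(a_k)$. By (6), these are KKT points of (4), and their limit $0$ is not strongly stationary. So (B) is not automatic.

## 4. Concluding Remarks

The question raised in [3] has an affirmative answer. Under conditions (A)–(C), which follow from the hypotheses used there, the VC-JCP guarantees strongly stationary limits. Unless $K=\mathbb R^n$, it is also necessary once separate parameters and arbitrary slopes of the nonvanishing factors are allowed. As in [3, Theorem 15], the stationary points of the regularized problems are taken as given; the VC-JCP alone does not assert their existence. We leave open whether an equally simple necessary and sufficient condition exists when only a common parameter is permitted.
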